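# Kernel density estimation on Riemannian manifolds without curvature bounds

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G07; secondary 53C21, 62C20

*Keywords:* Exponential map; Geodesic flow; Kernel density estimator; Minimax convergence rate; Ricci curvature

**Abstract.** We study the kernel density estimator defined through the exponential map, with a nonnegative, radially nonincreasing, compactly supported kernel normalized at the point of estimation. Suppose that the density is Hölder of order $\beta\le2$, with constant $L$, along all geodesics. We prove that the bias is at most $2mLh^\beta$ on every complete $m$-dimensional manifold and for every bandwidth $h$. No bound on the curvature or the injectivity radius is needed. Consequently the estimator attains the minimax rate, pointwise and in $L_2$, uniformly over closed manifolds with a lower bound on the normalized volume of balls. If $1<\beta<2$ and the Hölder condition is imposed along minimizing geodesics only, curvature does matter. The worst-case pointwise bias then has exact order $h$ without curvature assumptions and, for $m\ge3$, exact order $h^{2-1/\beta}$ under a lower Ricci bound.

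## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on a Riemannian manifold. We ask how much the geometry of the manifold can damage a kernel estimator of $f$.

On closed manifolds, Hendriks [9] estimated $f$ by eigenfunction expansions and Pelletier [14] by volume-corrected kernels. Kim and Park [11] defined a kernel estimator on any complete manifold through the exponential map. They observed that the cut locus is a null set, so that the bandwidth need not stay below the injectivity radius, and they expanded the bias and variance in terms of curvature. Two points are left open by the work known to us.

- Bias bounds beyond the first order come from expansions in normal coordinates; see [7, 11, 14] and, for submanifolds, [1, 2, 8]. Their constants depend on the curvature and on the injectivity radius or the reach. For the related graph Laplacians, the estimates of [5] were extended in [10] to a lower Ricci bound with noncollapsing. The estimators in [3] use spectral kernels, and require volume doubling and heat kernel bounds.

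- The optimal rate in [11] is derived under a vanishing moment condition, numbered (11) there. In degree one it requires the kernel to have its barycenter at its center, which fails on a general manifold. In degree two it contradicts the normalization of the kernel. Also, the normalizing integral is treated in [11] as a constant, whereas it varies with the scalar curvature [6].

We normalize at the point of estimation and impose no moment condition. Throughout, $(M,g)$ is a connected complete smooth Riemannian manifold without boundary, of dimension $m\ge2$. Densities refer to a constant multiple $\mu$ of the Riemannian volume, with $\mu(M)=1$ when $M$ is closed. We fix a nonincreasing function $T:[0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$ and satisfies $T(s_0)>0$ for some $s_0>0$.

**Definition 1.** For $h>0$, the kernel density estimator is
$$
\hat f_n(x)=\frac1{nZ_h(x)}\sum_{i=1}^nT\Big(\frac{|\exp_x^{-1}X_i|}{h}\Big),\qquad Z_h(x)=\int_MT\Big(\frac{d(x,y)}h\Big)d\mu(y),\tag{1}
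$$
where $|\exp_x^{-1}y|=d(x,y)$. Its expectation is
$$
A_hf(x)=\frac1{Z_h(x)}\int_M T\Big(\frac{d(x,y)}h\Big)f(y)\,d\mu(y).
$$

Our main result, Theorem 1, is that $A_hf-f$ obeys the Euclidean bound $O(h^\beta)$, $\beta\le2$, with a constant that does not depend on the manifold. Taylor's formula at $x$ cannot give this, because the barycenter of a geodesic ball may lie at a distance comparable to its radius from the center. We expand at the other endpoint instead and integrate by parts. For fractional $\beta$ we first smooth $\nabla f$ along the geodesic flow.

The Hölder condition can be imposed along all geodesics or along minimizing geodesics only. On a fixed closed manifold the two conditions define the same functions, but their constants are not uniformly comparable. For $1<\beta<2$ and $m\ge3$, we obtain the following exact orders for the worst-case pointwise bias.

| Assumption on $M$ | All geodesics | Minimizing geodesics only |
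|---|---|---|
| None, or scalar curvature $\ge0$ | $h^\beta$ | $h$ |
| A fixed lower Ricci bound $\le0$, or sectional curvature $\ge0$ | $h^\beta$ | $h^{2-1/\beta}$ |

Several ingredients are classical. The integration by parts is akin to the commutator estimate of DiPerna and Lions [4]. The divergence formula used in Lemma 2 is standard in integral geometry [17]. Lemma 3 uses infimal convolution [12] together with Laplacian comparison, a combination also found in [13].

Section 2 treats the bias. Section 3 gives the rates of convergence and the relative efficiency. Appendix A collects geometric facts, and Appendix B contains the proofs of the theorems.

## 2. Behavior of the bias

Write $\beta=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$. Tensors carry the operator norm. For a unit speed geodesic $c:[0,\ell]\to M$, let $P_c$ denote parallel translation along $c$, and put
$$
[\nabla^kf]^*_\gamma=\sup_c\ \ell^{-\gamma}\,\big|\nabla^kf(c(\ell))-P_c\nabla^kf(c(0))\big|.
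$$
Let $[\nabla^kf]_\gamma$ be the same supremum over minimizing geodesics only. For $f\in C^k(M)$ define
$$
\|f\|_\beta=\max\big\{\|f\|_\infty,\dots,\|\nabla^kf\|_\infty,[\nabla^kf]_\gamma\big\},
$$
and define $\|f\|^*_\beta$ with the starred seminorm. Then $\|f\|_\beta\le\|f\|_\beta^*$. Equality holds if $k=0$, and also if $\gamma=1$, as one sees by subdividing geodesics.

Let $m_rf(x)$ be the $\mu$-average of $f$ over the ball $B(x,r)$. We have $T(s)=\int_0^1\mathbf 1\{T(s)>\lambda\}\,d\lambda$, and geodesic spheres are null sets. Therefore
$$
A_hf(x)\text{ is an average of the numbers }m_rf(x),\quad 0<r\le h.\tag{2}
$$

**Lemma 1.** *Let $B=B(x,r)$ and $d=d(x,\cdot)$.*

*(a) Let $c_y:[0,1]\to M$ be the minimizing geodesic from $x$ to $y$, which is unique for almost every $y$. If $f\in C^2(M)$, then*
$$
\int_B(f-f(x))\,d\mu=\frac12\int_B(r^2-d^2)\,\Delta f\,d\mu-\int_B\int_0^1s\,\nabla^2f(c_y'(s),c_y'(s))\,ds\,d\mu(y).\tag{3}
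$$

*(b) Let $f\in C^1(M)$ with $[\nabla f]_\gamma\le L$. Let $Y$ be a bounded measurable vector field near $\bar B$. Suppose that $|Y-\nabla f|\le\varepsilon$ almost everywhere, and that $\operatorname{div}Y\le\Lambda$ in the sense of distributions, where $\Lambda\ge0$. Then*
$$
m_rf(x)-f(x)\le\tfrac12\Lambda r^2+\varepsilon r+Lr^{1+\gamma}.\tag{4}
$$

**Proof.** The function $\psi=\frac12(r^2-d^2)_+$ is nonnegative, Lipschitz and compactly supported. For almost every $y\in B$ we have $\nabla\psi(y)=-c_y'(1)$.

For (a), Taylor's formula at the endpoint $y$ reads
$$
f(y)-f(x)=\langle\nabla f(y),c_y'(1)\rangle-\int_0^1s\,\nabla^2f(c_y',c_y')\,ds.
$$
The integral of the first term over $B$ is $-\int\langle\nabla f,\nabla\psi\rangle\,d\mu=\int\psi\,\Delta f\,d\mu$.

For (b), the Hölder condition along $c_y$ gives, for almost every $y\in B$,
$$
f(y)-f(x)\le\langle\nabla f(y),c_y'(1)\rangle+Lr^{1+\gamma}\le-\langle Y,\nabla\psi\rangle(y)+\varepsilon r+Lr^{1+\gamma}.
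$$
By approximation, $\psi$ is an admissible test function for the inequality $\operatorname{div}Y\le\Lambda$. Hence
$$
-\int\langle Y,\nabla\psi\rangle\,d\mu\le\Lambda\int\psi\,d\mu\le\tfrac12\Lambda r^2\mu(B).\qquad\square
$$

It remains to approximate $\nabla f$ by fields with controlled divergence. We give one construction for each Hölder condition.

**Lemma 2.** *Let $f\in C^1(M)$ with $[\nabla f]^*_\gamma\le L$. For every $r>0$ there is a $C^1$ vector field $Y$ such that*
$$
|Y-\nabla f|\le\sqrt m\,Lr^\gamma,\qquad|\operatorname{div}Y|\le mLr^{\gamma-1}.
$$

**Proof.** Let $\sigma_y$ be the uniform probability measure on the unit sphere of $T_yM$. For a unit vector $\xi\in T_yM$ let $c_\xi(s)=\exp_y(s\xi)$. Define
$$
\varphi(y,\xi)=\frac{f(c_\xi(r))-f(y)}r,\qquad Y(y)=m\int\varphi(y,\xi)\,\xi\,d\sigma_y(\xi).
$$
Both are $C^1$, since the geodesic flow is smooth. We have $|\varphi(y,\xi)-\langle\nabla f(y),\xi\rangle|\le Lr^\gamma$ and $m\int\langle\nabla f,\xi\rangle\,\xi\,d\sigma_y=\nabla f$. Moreover $\int|\langle\xi,e\rangle|\,d\sigma_y\le m^{-1/2}$ for every unit vector $e$. This proves the first bound.

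Fix $y$, and take an orthonormal frame $E_1,\dots,E_m$ near $y$ that is parallel along the radial geodesics from $y$. In this frame $Y=m\int\varphi(\cdot,\sum_j\xi^jE_j)\sum_i\xi^iE_i\,d\sigma(\xi)$, where $\sigma$ is the uniform probability measure on $\mathbb S^{m-1}$. Since $\nabla E_i(y)=0$,
$$
\operatorname{div}Y(y)=m\int\sum_i\xi^iE_i\Big[\varphi\big(\cdot,\textstyle\sum_j\xi^jE_j\big)\Big](y)\,d\sigma(\xi)=m\displaystyle\int\frac d{ds}\Big|_{s=0}\varphi(c_\xi(s),c_\xi'(s))\,d\sigma_y(\xi).
$$
Now $\varphi(c_\xi(s),c'_\xi(s))=[f(c_\xi(s+r))-f(c_\xi(s))]/r$. The last integrand is therefore $[(f\circ c_\xi)'(r)-(f\circ c_\xi)'(0)]/r$, whose absolute value is at most $Lr^{\gamma-1}$. $\square$

**Lemma 3.** *Suppose that $\operatorname{Ric}\ge-(m-1)\kappa^2$, where $\kappa\ge0$, and that $\|f\|_{1+\gamma}\le1$. For every $0<\tau\le1$ there is a locally Lipschitz function $u$ such that*
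$$
|\nabla u-\nabla f|\le\tau^\gamma\ \text{ a.e.},\qquad\Delta u\le\frac{m+5(m-1)\kappa}\tau\ \text{ in the sense of distributions.}
$$

**Proof.** Put $u(y)=\inf_p\{f(p)+d(p,y)^2/(2\tau)\}$. Let $p$ attain the infimum for $y$. Let $c:[0,\tau]\to M$ be a minimizing geodesic from $p$ to $y$, with midpoint $o$. For all $p',y'$,
$$
u(y')\le f(p')+\frac{d(p',o)^2+d(o,y')^2}\tau,\tag{5}
$$
with equality at $(p,y)$. The right side is $C^1$ near $(p,y)$. Varying $p'$ gives $c'(0)=\nabla f(p)$, and hence $d(p,y)\le\tau$.

On a ball $B(x,2)$ the infimum may thus be restricted to $p\in\bar B(x,3)$. So $u$ is Lipschitz there, and it is a uniform limit of minima of finitely many functions $f(p)+d(p,\cdot)^2/(2\tau)$ with $d(p,\cdot)\le5$. By the comparison inequality (11) of Appendix A, each of these functions satisfies the asserted Laplacian bound. Finite minima and uniform limits preserve this bound.

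Finally, if $u$ is differentiable at $y$, then varying $y'$ in (5) gives $\nabla u(y)=c'(\tau)$. This is the parallel translate of $\nabla f(p)$ along $c$. Hence $|\nabla u(y)-\nabla f(y)|\le d(p,y)^\gamma\le\tau^\gamma$. $\square$

**Theorem 1.** *Let $M$ be any complete manifold, and let $h>0$.*

*(i) If $0<\beta=k+\gamma\le2$ and $f\in C^k(M)$, then*
$$
\|A_hf-f\|_\infty\le2m\,[\nabla^kf]_\gamma^*\,h^\beta.\tag{6}
$$

*(ii) If $f\in C^2(M)$, then for every $x\in M$*
$$
|A_hf(x)-f(x)|\le\frac{h^2}2\sup_{B(x,h)}\max\{|\Delta f|,|\nabla^2f|\}.\tag{7}
$$
*For $T=\mathbf 1_{[0,1)}$, the constant $1/2$ is best possible in each dimension $m\ge3$.*

For $v>0$, let $\mathcal M(v)$ be the class of closed $m$-manifolds satisfying
$$
\mu(B(x,r))\ge vr^m\qquad(x\in M,\ 0<r\le1).\tag{8}
$$
Put $v_0=(30\sqrt m)^{-m}$. Condition (8) with $v\le v_0$ allows arbitrarily large curvature of either sign and arbitrarily small injectivity radius.

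**Theorem 2.** *Let $1<\beta<2$. There are $c,h_0>0$, depending only on $m,\beta,T$, such that the following statements hold.*

*(i) On every complete manifold, $\|A_hf-f\|_\infty\le\|f\|_\beta\,h$. For each $h\le h_0$ there are $M\in\mathcal M(v_0)$ and a smooth $f$ with*
$$
\|f\|_\beta\le1,\qquad\|A_hf-f\|_{L_2(\mu)}\ge ch.
$$
*If $m\ge3$, then $M$ can be taken to have positive scalar curvature.*

*(ii) If $\operatorname{Ric}\ge-(m-1)\kappa^2$ and $h\le1$, then*
$$
\|A_hf-f\|_\infty\le C(m,\kappa)\,\|f\|_\beta\,h^{2-1/\beta}.
$$
*If $m\ge3$, then for each $h\le h_0$ there are $M\in\mathcal M(v_0)$ of nonnegative sectional curvature and a smooth $f$ with*
$$
\|f\|_\beta\le1,\qquad\sup_x|A_hf(x)-f(x)|\ge ch^{2-1/\beta}.
$$

**Remark 1.** The coefficient of $h^4$ in the bias expansion of [11] involves the curvature and its derivatives, so it has no bound that is uniform in $M$. Theorem 1 shows that the bias itself has one.

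**Remark 2.** The argument also covers averages with respect to $\rho\,\mu$, where $\log\rho$ is Lipschitz. In Lemma 1(b) one replaces $\operatorname{div}Y$ by $\operatorname{div}Y+\langle\nabla\log\rho,Y\rangle$. The field of Lemma 2 satisfies $|Y|\le\sqrt m\|\nabla f\|_\infty$. For $1<\beta\le2$, the right side of (6) therefore increases by $\frac12\sqrt m\|\nabla\log\rho\|_\infty\|\nabla f\|_\infty h^2$. This bounds the smoothing bias of Nadaraya–Watson regression with design density $\rho$, again without curvature assumptions.

## 3. The rate of convergence

Since $T^2\le T$,
$$
\operatorname{Var}\hat f_n(x)\le\frac{\|f\|_\infty}{nZ_h(x)}\le\frac{\|f\|_\infty}{nT(s_0)\,\mu(B(x,s_0h))}.\tag{9}
$$
For closed $M$, let $N(r)$ be the least number of balls of radius $r$ that cover $M$. A ball of radius $r/2$ lies in $B(x,r)$ for each of its points $x$. Hence $\int\mu(B(x,r))^{-1}d\mu(x)\le N(r/2)$. Theorem 1 now gives, on every closed manifold and for all $n$, $h$ and $\beta\le2$,
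$$
E\|\hat f_n-f\|_{L_2}^2\le\big(2m[\nabla^kf]^*_\gamma\big)^2h^{2\beta}+\frac{\|f\|_\infty\,N(s_0h/2)}{nT(s_0)}.\tag{10}
$$
Apart from the smoothness of $f$, the geometry enters (10) only through the dimension and one covering number.

To state matching lower bounds, fix $L>0$, $0<v\le v_0$ and $\kappa\ge0$. Write $\mathcal M=\mathcal M(v)$, and let $\mathcal M_\kappa$ consist of its members with $\operatorname{Ric}\ge-(m-1)\kappa^2$. Let $\Sigma$ and $\Sigma^*$ be the classes of densities with $\|f-1\|_\beta\le L$ and $\|f-1\|_\beta^*\le L$, respectively.

The *pointwise risk* of an estimator $\tilde f$ is $\sup_xE(\tilde f(x)-f(x))^2$, and its *integrated risk* is $E\|\tilde f-f\|^2_{L_2}$. The *maximal risk* is the supremum over the indicated manifolds and densities. The constants implicit in $\asymp$ depend only on $m,\beta,L,v,\kappa,T$.

**Theorem 3.** *For all $n\ge1$ and $0<h\le1$, the maximal risk of the estimator (1) is*
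$$
\asymp\ h^{2\alpha}+\frac1{nh^m}
$$
*in each of the following cases.*

*(a) Over $(\mathcal M,\Sigma^*)$, for $\beta>0$ and both risks, with $\alpha=\min\{\beta,2\}$.*

*(b) Over $(\mathcal M,\Sigma)$, for $1<\beta<2$ and both risks, with $\alpha=1$.*

*(c) Over $(\mathcal M_\kappa,\Sigma)$, for $1<\beta<2$, $m\ge3$ and the pointwise risk, with $\alpha=2-1/\beta$.*

We compare these rates with the best ones available to an estimator that knows $M$.

**Theorem 4.** *For either class of manifolds, $\mathcal M$ or $\mathcal M_\kappa$, and either class of densities, $\Sigma$ or $\Sigma^*$,*
$$
\sup_M\ \inf_{\tilde f}\ \sup_f\ \operatorname{risk}(\tilde f,f)\ \asymp\ n^{-2\beta/(2\beta+m)}.
$$
*This holds for the integrated risk for every $\beta>0$, and for the pointwise risk for $0<\beta\le2$.*

Define the relative efficiency of (1) as the quantity in Theorem 4 divided by the maximal risk of (1) at the best bandwidth $h\le1$. In the cases covered by both theorems it is
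$$
\asymp\ n^{\frac{2\alpha}{2\alpha+m}-\frac{2\beta}{2\beta+m}}.
$$
In case (a) with $\beta\le2$ it stays bounded away from zero, so the kernel estimator is rate optimal without curvature bounds. In cases (b) and (c) it tends to zero. The loss there belongs to the kernel estimator, since other estimators avoid it.

**Remark 3.** Uniform results require bandwidths beyond the injectivity radius. The class $\mathcal M_\kappa$ contains flat tori with one arbitrarily short circle. A bandwidth below their injectivity radius, as required in [14], makes the variance arbitrarily large for fixed $n$; see (17).

**Remark 4.** The lower bounds in Theorem 3 concern a bandwidth that is common to the whole class of manifolds. We have not determined the order of the integrated risk in case (c), and we do not treat kernels that change sign.

## Appendix A. Facts from Riemannian geometry

We use the following standard facts [15, 16].

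If $\operatorname{Ric}\ge-(m-1)\kappa^2$, then on all of $M$, in the sense of distributions,
$$
\Delta\big(\tfrac12d(p,\cdot)^2\big)\le m+(m-1)\kappa\,d(p,\cdot).\tag{11}
$$
If $\operatorname{Ric}\ge0$ and $\operatorname{diam}M\le D$, the Bishop–Gromov inequality gives
$$
\mu(B(x,r))\ge(r/D)^m\qquad(r\le D).\tag{12}
$$
For a metric $dt^2+\sum_ia_i(t)^2g_i$ and a function $F(t)$,
$$
\nabla^2F=F''dt^2+F'\sum_i\frac{a_i'}{a_i}\,a_i^2g_i.\tag{13}
$$
If $f$ is the restriction of $F$ to a regular level set $\{\Phi=0\}$ in Euclidean space, then on tangent vectors
$$
\nabla^2f=D^2F-\frac{\langle\nabla F,\nabla\Phi\rangle}{|\nabla\Phi|^2}D^2\Phi.\tag{14}
$$

Our examples are closed manifolds $M_\delta$ that collapse, as $\delta\to0$, to a circle or to a compact convex planar domain $\Omega$.

**Lemma 4.** *Let $\pi:M_\delta\to\Omega$ be smooth surjections such that*
$$
d_\Omega(\pi x,\pi y)\le d(x,y)\le d_\Omega(\pi x,\pi y)+\eta_\delta,\qquad\eta_\delta\to0.
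$$
*Suppose that $\pi_*\mu$ converges in total variation to a measure $\nu$ with an almost everywhere positive Lebesgue density.*

*(a) If $F$ is continuous on $\Omega$ and $\pi(x_\delta)=q$, then*
$$
A_h(F\circ\pi)(x_\delta)\longrightarrow\frac{\int T(d_\Omega(q,\cdot)/h)\,F\,d\nu}{\int T(d_\Omega(q,\cdot)/h)\,d\nu}.
$$

*(b) Let $c$ be a unit speed minimizing geodesic of length $\ell$, and put $c_\perp=(1-|(\pi\circ c)'|^2)^{1/2}$. For $0<\gamma<1$ we have $\int_0^\ell c_\perp\le o(1)\,\ell^\gamma$ as $\delta\to0$, uniformly in $c$.*

**Proof.** Part (a) follows by bounded convergence, because $T$ has at most countably many discontinuities. For (b), note that
$$
\int_0^\ell c_\perp^2\le2\int_0^\ell\big(1-|(\pi\circ c)'|\big)\le2\eta_\delta.
$$
Hence $\int_0^\ell c_\perp\le\min\{\ell,(2\eta_\delta\ell)^{1/2}\}\le\ell^\gamma(2\eta_\delta\ell)^{(1-\gamma)/2}$, and $\ell$ is bounded. $\square$

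## Appendix B. Proofs of the theorems

**Proof of Theorem 1.** By (2), it suffices to bound $|m_rf(x)-f(x)|$ for $r\le h$.

Part (i) is immediate for $\beta\le1$. For $\beta=1+\gamma$, put $L=[\nabla f]^*_\gamma$, and apply Lemma 1(b) to $\pm f$ with the fields $\pm Y$ of Lemma 2. This gives
$$
|m_rf(x)-f(x)|\le\Big(\frac m2+\sqrt m+1\Big)Lr^\beta\le2mLr^\beta.
$$

For (ii), let $H$ be the supremum in (7). The right side of (3) is bounded in absolute value by
$$
\frac H2\int_B(r^2-d^2)\,d\mu+\frac H2\int_Bd^2\,d\mu=\frac{Hr^2}2\,\mu(B).
$$

To prove sharpness, give $(\mathbb R/2\pi\mathbb Z)^m$ the metric
$$
dt^2+\delta^2a(t)^2(d\theta_1^2+d\theta_2^2)+\delta^2\sum_{i=3}^{m-1}d\theta_i^2,
$$
where $a$ is smooth, positive, and equal to $1/t$ on $[1,3]$. Let $f$ be a smooth function of $t$ that equals $t^2/2$ on $[1,3]$. By (13), the eigenvalues of $\nabla^2f$ there are $1,-1,-1,0,\dots,0$, so that $|\Delta f|=|\nabla^2f|=1$.

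Take $h<1$ and a point $x$ with $t=2$. By Lemma 4(a), as $\delta\to0$,
$$
m_hf(x)\longrightarrow\frac{\int_{2-h}^{2+h}\frac12t^2\,t^{-2}dt}{\int_{2-h}^{2+h}t^{-2}dt}=\frac{4-h^2}2=f(x)-\frac{h^2}2.\qquad\square
$$

**Proof of Theorem 2.** Put $\gamma=\beta-1$. In the examples, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $h$ or $\delta$. Constants $C_h$ may depend on $h$ but not on $\delta$. We first fix $h$ small and then choose $\delta$ small.

*Part (i).* The upper bound follows from $|\nabla f|\le\|f\|_\beta$.

For the example, let $N=\lceil1/h\rceil$, $w(t)=2+\sin Nt$ and $a=w^{1/(m-1)}$. Give $M_\delta=(\mathbb R/2\pi\mathbb Z)\times\mathbb S^{m-1}$ the metric $dt^2+\delta^2a(t)^2g_{\mathbb S}$, with $\delta\le1$. Comparing it with the product metric $dt^2+\delta^2g_{\mathbb S}$ and using (12), we obtain $\mu(B(x,r))\ge\frac12(r/6\pi)^m$ for $r\le1$. Thus $M_\delta\in\mathcal M(v_0)$. The scalar curvature is at least $(m-1)(m-2)(3\delta)^{-2}-C_h$, which is positive for $m\ge3$ and small $\delta$.

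Lemma 4 applies to the projection to the circle, with $\nu$ proportional to $w\,dt$. Let $F=\sin t$. By (13), $|\nabla_{c'}\nabla F|\le1+C_hc_\perp$ along any unit speed minimizing geodesic. Lemma 4(b) therefore gives $\|F\|_\beta\le C$ for small $\delta$.

By Lemma 4(a), $A_hF-F$ converges boundedly to
$$
\frac{\int T(|u|/h)\,(\sin(t+u)-\sin t)\,w(t+u)\,du}{\int T(|u|/h)\,w(t+u)\,du}
=\cos t\,\cos Nt\ \frac{\int T(|u|/h)\,u\sin Nu\,du}{\int T(|u|/h)\,w(t+u)\,du}+O(h^2).
$$
Since $1\le Nh\le2$, the last numerator is at least $ch^2$. The denominator is at most $6h$. The $L_2$-norm of the limit is thus at least $ch$ for small $h$. Now take $f=F/C$.

*Part (ii), upper bound.* Assume $\|f\|_\beta\le1$. For $r\le h$, apply Lemma 3 and then Lemma 1(b) with $Y=\nabla u$, separately to $f$ and to $-f$. This gives
$$
|m_rf(x)-f(x)|\le C(m,\kappa)\frac{r^2}\tau+r\tau^\gamma+r^\beta.
$$
For $\tau=r^{1/\beta}$ we have $r^2/\tau=r\tau^\gamma=r^{2-1/\beta}\ge r^\beta$. The bound follows from (2).

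*Part (ii), example.* Put
$$
R=h^{1/\beta},\qquad\varepsilon=h/R=R^\gamma.
$$
We construct a convex hypersurface on which the bias has order $h\varepsilon=h^{2-1/\beta}$.

*Step 1: the manifold.* Mollifying $\max\{0,2|s|-1\}$, choose a smooth convex function $b_0\ge0$ that vanishes for $|s|\le1/4$ and equals $2|s|-1$ for $|s|\ge1$. Then $b_0(s)+1+s>0$ for all $s$. Put $b(t)=h\,b_0(t/R)$, so that $0\le b(t)\le2\varepsilon|t|$.

Write $q=(t,z)\in\mathbb R^2$. Choose a smooth convex function $\chi\ge0$ that vanishes on the unit disc and satisfies $\chi(q)\ge|q|^2-2$. Define
$$
V=z-b(t)-\chi(q),\qquad U=z+h+\varepsilon t,\qquad\Omega=\{V\ge0\},\qquad W=\frac{UV}{U+V}.
$$
The set $\Omega$ is convex and lies in $\{|q|\le2\}$. Since $V$ is concave and somewhere positive, $\nabla V\ne0$ on $\partial\Omega$. On $\Omega$ we have $U\ge h\,(b_0(t/R)+1+t/R)>0$.

The function $UV/(U+V)$ is concave and nondecreasing in $(U,V)$. Hence $W$ is concave on $\Omega$. It is smooth near $\Omega$, positive in the interior, and zero with nonzero gradient on $\partial\Omega$. It follows that
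$$
M_\delta=\{(q,\zeta)\in\Omega\times\mathbb R^{m-1}:\ |\zeta|^2=\delta^2W(q)\}
$$
is a smooth closed convex hypersurface of $\mathbb R^{m+1}$. In particular, its sectional curvature is nonnegative.

We check the hypotheses of Lemma 4 for $\pi(q,\zeta)=q$. A segment in $\Omega$ lifts to the curve $(q,\delta\sqrt{W(q)}\,e)$, where $e$ is a fixed unit vector. Since $\sqrt W$ is concave, lifting adds at most $2\delta\max\sqrt W$ to the length. The fibers of $\pi$ are points or connected spheres of radius at most $\delta\max\sqrt W$. So we may take $\eta_\delta=C_h\delta$.

The measure $\pi_*\mu$ has density proportional to
$$
W^{(m-3)/2}\big(W+\delta^2|\nabla W|^2/4\big)^{1/2}.
$$
Hence $\nu$ is proportional to $W^{(m-2)/2}dq$. For small $\delta$ the diameter of $M_\delta$ is at most $5$, and $M_\delta\in\mathcal M(v_0)$ by (12).

*Step 2: the function.* We perturb the coordinate $t$ so that its gradient becomes tangent to $\partial\Omega$. Let $\phi$ be smooth and supported in $[-1,1]$, with $\phi(u)=u$ near $0$. Put
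$$
a=\frac{b'}{1+b'^2},\qquad p(t)=(R^2+t^2)^{1/2},\qquad s(q)=t+a(t)\,p(t)\,\phi\Big(\frac{z-b(t)}{p(t)}\Big).
$$
On the curve $z=b(t)$ we have $\nabla s=(1-ab',a)$, which is orthogonal to the normal $(-b',1)$.

Since $b'$ is constant on each side of $[-R,R]$, the $j$th derivatives of $a$ and $b'$ are $O(\varepsilon p^{-j})$ for $j=0,1,2$. Also $|p'|\le1$ and $|p''|\le1/p$. The support of $s-t$ lies in $\{|z-b|\le p\}$. On this set $R+|q|\le4p$, and the $j$th derivatives of $(z-b)/p$ are $O(p^{-j})$ for $j=1,2$. Therefore
$$
|s-t|\le C\varepsilon p,\qquad|\nabla(s-t)|\le C\varepsilon,\qquad|D^2s|\le\frac{C\varepsilon}{R+|q|}.
$$

Let $\omega$ be smooth, equal to $1$ on $[-1/4,1/4]$, and supported in $[-1/2,1/2]$. Put $F=s\,\omega(s)\,\omega(z)$. Then
$$
|F|+|\nabla F|\le C,\qquad|D^2F|\le C+\frac{C\varepsilon}{R+|q|}.\tag{15}
$$
For small $h$, the support of $F$ lies in the open unit disc. In that disc $\partial\Omega$ is the curve $z=b(t)$, and $\omega(z)=1$ near this curve. So the smooth function $\langle\nabla F,\nabla W\rangle$ vanishes on $\partial\Omega$. Since $\nabla W\neq0$ there,
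$$
|\langle\nabla F,\nabla W\rangle|\le C_hW\quad\text{on }\Omega.\tag{16}
$$

*Step 3: the Hölder norm.* Apply (14) to $F\circ\pi$, with $\Phi=|\zeta|^2-\delta^2W$. On $M_\delta$ we have $|\nabla\Phi|^2\ge4\delta^2W$. By (16), the coefficient of $D^2\Phi$ in (14) is bounded by $C_h$. Moreover $D^2\Phi=2\,d\zeta^2-\delta^2D^2W$.

Let $c$ be a unit speed minimizing geodesic, of length $\ell\le5$. By (15),
$$
|\nabla_{c'}\nabla(F\circ\pi)|\le C+\frac{C\varepsilon}{R+|\pi\circ c|}+C_h(c_\perp+\delta^2).
$$
For small $\delta$, the first and third terms have integral at most $C\ell^\gamma$, by Lemma 4(b).

For the second term, assume $\eta_\delta\le R$. Any two points of $c$ with $|\pi\circ c|\le2^{j+1}R$ are at distance at most $2^{j+3}R$. Since $c$ minimizes, the set of times at which $2^jR\le R+|\pi\circ c|<2^{j+1}R$ has measure at most $\min\{\ell,2^{j+3}R\}$. Hence
$$
\int_0^\ell\frac{\varepsilon}{R+|\pi\circ c|}\le8\varepsilon\sum_{j\ge0}\min\Big\{1,\frac\ell{2^jR}\Big\}\le8\varepsilon\sum_{j\ge0}\Big(\frac\ell{2^jR}\Big)^\gamma\le C\ell^\gamma,
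$$
because $\varepsilon=R^\gamma$. Thus $\|F\circ\pi\|_\beta\le C$.

*Step 4: the bias.* Let $x_\delta$ lie over $q_0=(0,h)$. For small $h$, on the disc of radius $h$ about $q_0$ we have $b=\chi=0$ and $F=t$. In the variables $(t,z)=h(t_1,z_1)$,
$$
W=h\,G(z_1,1+\varepsilon t_1),\qquad G(z_1,\lambda)=\frac{z_1(z_1+\lambda)}{2z_1+\lambda}.
$$
The derivative $\partial_\lambda\log G=z_1/((z_1+\lambda)(2z_1+\lambda))$ is positive for $z_1>0$, and it is bounded for $\lambda$ near $1$.

Put $J=G^{(m-2)/2}$ and $T_1=T(|(t_1,z_1-1)|)$. Since $F(q_0)=0$, Lemma 4(a) shows that the bias at $x_\delta$ converges to
$$
h\,\frac{\iint T_1\,t_1\,J(z_1,1+\varepsilon t_1)\,dt_1dz_1}{\iint T_1\,J(z_1,1+\varepsilon t_1)\,dt_1dz_1}.
$$
At $\varepsilon=0$ the numerator vanishes by symmetry in $t_1$. Its derivative there is $\iint T_1\,t_1^2\,\partial_\lambda J(z_1,1)\,dt_1dz_1$, which is positive because $m\ge3$. The limit is therefore at least $ch\varepsilon$ for small $h$. Now take $f=(F\circ\pi)/C$. $\square$

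**Proof of Theorem 3.** The upper bounds follow from (8), (9) and Theorems 1 and 2. For $\beta>2$ we use $[\nabla f]_1^*\le\|\nabla^2f\|_\infty$.

For the lower bounds, it suffices to treat the variance and the bias separately. The flat torus $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ belongs to $\mathcal M_\kappa$, by (12). For $f=1$, the Cauchy–Schwarz inequality gives
$$
\operatorname{Var}\hat f_n(x)\ge\frac1n\Big(\frac1{\mu(B(x,h))}-1\Big).\tag{17}
$$
On $\mathbb T^m$ this is at least $c/(nh^m)$.

Next let $F$ have Hölder norm at most $2$, starred or unstarred. For a small fixed $\lambda>0$, the function $1+\lambda(F-\int F\,d\mu)$ is a density in the corresponding class, and its bias is $\lambda(A_hF-F)$.

On $\mathbb T^m$ take $F(x)=N^{-\beta}\sin Nx_1$, where $N=\lceil1/h\rceil$ if $\beta\le2$ and $N=1$ otherwise. Then $\|F\|_\beta^*\le2$, and
$$
F-A_hF=F\cdot\frac{\int T(|u|/h)(1-\cos Nu_1)\,du}{\int T(|u|/h)\,du}.
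$$
The quotient is at least $c(Nh)^2$, since $Nh\le2$. So $\|A_hF-F\|_{L_2}\ge ch^{\min\{\beta,2\}}$. This proves (a). It also proves (b) and (c) for $h_0\le h\le1$. For $h\le h_0$, use the examples of Theorem 2. $\square$

**Proof of Theorem 4.** Put $h=n^{-1/(2\beta+m)}$. It suffices to prove the lower bounds for $(\mathcal M_\kappa,\Sigma^*)$ and the upper bounds for $(\mathcal M,\Sigma)$.

*Lower bounds.* We use the classical construction on $\mathbb T^m$. Let $\phi$ be smooth and supported in the unit ball, with $\int\phi=0$ and $\phi(0)=1$. Take $\asymp h^{-m}$ disjoint balls $B(y_j,h)$. For a small fixed $\lambda>0$, the densities
$$
1+\lambda h^\beta\sum_j\epsilon_j\,\phi\big((\cdot-y_j)/h\big),\qquad\epsilon_j\in\{0,1\},
$$
belong to $\Sigma^*$. If two of them differ in one $\epsilon_j$, the squared Hellinger distance between the laws of the samples is at most $C\lambda^2nh^{2\beta+m}=C\lambda^2$. The two-point method for the pointwise risk, and Assouad's lemma for the integrated risk [18, Chapter 2], give the lower bound $ch^{2\beta}$.

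*Upper bound, integrated risk.* Choose a maximal $h$-separated set $\{x_j\}$. By (8), it has at most $2^m/(vh^m)$ points. Partition $M$ into Borel sets $Q_j\subset B(x_j,h)$. Let $\mathcal P\subset L_2(\mu)$ consist of the functions that are, on each $Q_j$, polynomials of degree at most $k$ in $\exp_{x_j}^{-1}$. Then $\dim\mathcal P\le Ch^{-m}$.

Taylor's formula along minimizing geodesics from $x_j$ shows that each $f\in\Sigma$ lies within $Lh^\beta$ of $\mathcal P$ in $L_2$. Let $(e_l)$ be an orthonormal basis of $\mathcal P$. The estimator $\sum_l\big(n^{-1}\sum_ie_l(X_i)\big)e_l$ has integrated risk at most
$$
L^2h^{2\beta}+(1+L)\frac{\dim\mathcal P}n\le Ch^{2\beta}.
$$

*Upper bound, pointwise risk.* For $\beta\le1$ we have $\Sigma=\Sigma^*$, and Theorem 3(a) applies. Let $\beta=1+\gamma\le2$, and let $F$ be any function with $\|F\|_\beta<\infty$. At a point $y$ where $|F|$ is largest we have $\nabla F(y)=0$. So $|F|\ge\|F\|_\infty-h^\beta[\nabla F]_\gamma$ on $B(y,h)$, and (8) gives
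$$
\|F\|_\infty\le(vh^m)^{-1/2}\|F\|_{L_2}+h^\beta[\nabla F]_\gamma.
$$
By the Hahn–Banach theorem, evaluation at $x$ is a sum of two linear functionals, each dominated by one of the two seminorms on the right. Hence there is $K_x\in L_2(\mu)$ such that
$$
\|K_x\|_{L_2}^2\le\frac1{vh^m},\qquad\Big|F(x)-\int K_xF\,d\mu\Big|\le h^\beta[\nabla F]_\gamma\quad\text{for all such }F.
$$
For $f\in\Sigma$, the estimator $n^{-1}\sum_iK_x(X_i)$ of $f(x)$ has mean squared error at most
$$
L^2h^{2\beta}+\frac{1+L}{nvh^m}\le Ch^{2\beta}.
$$
To make the estimator measurable in $x$, use it at the points of a finite $h^\beta$-net and extend it as a piecewise constant function. This adds at most $Lh^\beta$ to the bias. $\square$
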